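# A Short Proof of Strong Convergence for Hybrid Algorithms of Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Yao, Liou and Chen studied an implicit and an explicit algorithm for a strongly monotone Lipschitzian variational inequality over the nonempty common fixed point set of a nonexpansive semigroup on a Hilbert space. We give short, self-contained proofs of both of their strong convergence theorems. For the explicit algorithm, the usual proof that the iterates are approximate fixed points is replaced by one identity for an affine functional. Two of the original assumptions, $t_{n+1}/t_n\to1$ and $\limsup\alpha_n<1$, are not needed; the others are retained.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $S=\{T(s):s\ge0\}$ is a *nonexpansive semigroup* on $H$. This means that, for all $x,y\in H$ and $s,h\ge0$,

(i) $T(0)x=x$ and $T(s+h)=T(h)T(s)$;

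(ii) $\|T(s)x-T(s)y\|\le\|x-y\|$;

(iii) the orbit $s\mapsto T(s)x$ is continuous.

The set $\operatorname{Fix}(S)$ of common fixed points is assumed to be nonempty. We also fix an operator $F:H\to H$ that is $\kappa$-Lipschitzian and $\eta$-strongly monotone, with $0<\eta\le\kappa$:
$$\|Fx-Fy\|\le\kappa\|x-y\|,\qquad \langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2 .$$
The problem is to approximate the point $x^*\in\operatorname{Fix}(S)$ that satisfies the variational inequality
$$\langle Fx^*,x^*-u\rangle\le0,\qquad\forall u\in\operatorname{Fix}(S).\tag{1.1}$$

Yamada's hybrid steepest descent method [1] solves problems of this kind without projecting onto the fixed point set. A two-step version for countable families of mappings was studied by Yao, Noor and Liou [2] and by Wang [3]. Yang, Yao, Liou and Chen [4] carried it over to semigroups using the means
$$A_tx=\frac1t\int_0^tT(s)x\,ds,\qquad t>0.$$
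They considered an implicit scheme and the explicit scheme
$$y_n=x_n-\lambda_nFx_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nA_{t_n}y_n .$$
Their main theorem [4, Theorem 3.3] assumes that

(C1) $\limsup\lambda_n<\eta/\kappa^2$ and $\sum\lambda_n=\infty$;

(C2) $t_n\to\infty$ and $t_{n+1}/t_n\to1$;

(C3) $0<\liminf\alpha_n\le\limsup\alpha_n<1$.

It states that $\{x_n\}$ and $\{y_n\}$ both converge strongly to $x^*$ exactly when $\lambda_nFx_n\to0$.

Most of the proof in [4] is spent showing that the iterates are approximate fixed points. It compares consecutive means and applies Suzuki's lemma [5], followed by the uniform ergodic lemma of Shimizu and Takahashi [6]. The demiclosedness principle then locates the weak cluster points.

The other general methods known to us for such relaxed iterations also go through a fixed point residual. Aoyama and Kimura [7] reduce hybrid steepest descent to Halpern iteration, and the relaxed Halpern theorem they use [7, Theorem 2.6] has hypotheses corresponding to (C2) and (C3). Maingé's method [8] avoids comparing consecutive mappings. Applied here, it would retain the term $\alpha_n(1-\alpha_n)\|y_n-A_{t_n}y_n\|^2$ and use a case distinction and an index selection lemma to make that term vanish along a subsequence. A recent lemma serving a similar purpose is [9, Lemma 3.1].

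In this paper we show that no residual has to be estimated. Strong convergence follows once the affine functional $\ell(x)=\langle Fx^*,x^*-x\rangle$ satisfies $\limsup\ell(y_n)\le0$. The means $A_{t_n}y_n$ have this property for every bounded sequence $\{y_n\}$. Since $\ell$ preserves convex combinations, the iterates inherit it, by the same scalar lemma that finishes the proof.

This transfer, identity (3.5) below, is our simplification. The other ingredients are known, and we prove them in full. The closest earlier argument is that of Shimizu and Takahashi [6] for Halpern iteration of the means. It corresponds to $\alpha_n\equiv1$, $Fx=x-u$ and $\lambda_n\to0$, where no transfer is needed.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. Three textbook facts are used without proof:

- Banach's contraction principle.
- Every bounded sequence in $H$ has a weakly convergent subsequence.
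- The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $p=P_Kx$ is characterized by $p\in K$ and $\langle x-p,u-p\rangle\le0$ for all $u\in K$.

By its definition, each $A_t$ is nonexpansive and fixes every point of $\operatorname{Fix}(S)$.

Let $0<\lambda\le\eta/\kappa^2$, so that $0<\eta\lambda\le1$. Expanding the square gives
$$\|(I-\lambda F)x-(I-\lambda F)u\|^2\le(1-2\eta\lambda+\kappa^2\lambda^2)\|x-u\|^2\le(1-\eta\lambda)\|x-u\|^2.\tag{2.1}$$

A point $u$ lies in $\operatorname{Fix}(S)$ if and only if $\|u-T(s)z\|^2\le\|u-z\|^2$ for all $z\in H$ and $s\ge0$ (for sufficiency, take $z=u$). These inequalities are affine in $u$, so $\operatorname{Fix}(S)$ is closed and convex. The solutions of (1.1) are exactly the fixed points of $P_{\operatorname{Fix}(S)}(I-\lambda F)$, which is a contraction by (2.1). Hence (1.1) has a unique solution $x^*$.

Put
$$\ell(x)=\langle Fx^*,x^*-x\rangle .$$
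This functional is affine, Lipschitzian and weakly continuous. By (1.1), it is nonpositive on $\operatorname{Fix}(S)$.

For $u=x^*$ and $y=x-\lambda Fx$, the left side of (2.1) equals $\|y-x^*\|^2-2\lambda\ell(y)+\lambda^2\|Fx^*\|^2$. Therefore
$$\|y-x^*\|^2\le(1-\eta\lambda)\|x-x^*\|^2+2\lambda\ell(y),\qquad y=x-\lambda Fx.\tag{2.2}$$

We need two lemmas. The first uses the averaging computation familiar from proofs of Baillon's ergodic theorem; see [10], and [11] for discrete means with moving base points.

**Lemma 2.1.** *If $\{w_n\}\subset H$ is bounded and $0<t_n\to\infty$, then $\limsup\ell(A_{t_n}w_n)\le0$.*

*Proof.* Since $\|T(s)w_n-x^*\|\le\|w_n-x^*\|$, all the points $T(s)w_n$ and $A_{t_n}w_n$ lie in one ball. Pass to a subsequence along which $\ell(A_{t_n}w_n)$ tends to its upper limit and $A_{t_n}w_n\rightharpoonup z$. The upper limit is then $\ell(z)$, so it suffices to show that $z\in\operatorname{Fix}(S)$.

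Fix $h>0$. Put $v=z-T(h)z$ and $g_n(s)=\|T(s)w_n-T(h)z\|^2$, and let $M$ be a common bound for the functions $g_n$. As $T(h)$ is nonexpansive,
$$g_n(s+h)\le\|T(s)w_n-z\|^2=g_n(s)-2\langle T(s)w_n-z,v\rangle-\|v\|^2 .$$
Averaging over $s\in[0,t_n]$ gives
$$\|v\|^2+2\langle A_{t_n}w_n-z,v\rangle\le\frac1{t_n}\left(\int_0^hg_n(s)\,ds-\int_{t_n}^{t_n+h}g_n(s)\,ds\right)\le\frac{hM}{t_n}.$$
Letting $n\to\infty$ yields $v=0$, that is, $T(h)z=z$. ∎

The second is the scalar lemma of Xu [12], stated for sequences of arbitrary sign as in [9, Lemma 2.12].

**Lemma 2.2.** *Suppose that real sequences satisfy $a_{n+1}\le(1-\delta_n)a_n+\delta_nb_n$, where $\delta_n\in[0,1]$, $\sum\delta_n=\infty$ and $\limsup b_n\le0$. Then $\limsup a_n\le0$.*

*Proof.* Given $\varepsilon>0$, choose $N$ such that $b_n\le\varepsilon$ for $n\ge N$. For these $n$ we have $a_{n+1}-\varepsilon\le(1-\delta_n)(a_n-\varepsilon)$, and hence
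$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^n(1-\delta_k).$$
The product tends to $0$ because $0\le1-\delta_k\le e^{-\delta_k}$. Thus $\limsup a_n\le\varepsilon$. ∎

## 3. Main Results

We begin with the implicit scheme of [4, Theorem 3.1]. The continuity of $t\mapsto\gamma_t$ assumed there is not needed.

**Theorem 3.1.** *Let $S$ be a nonexpansive semigroup on a real Hilbert space $H$ with $\operatorname{Fix}(S)\ne\emptyset$, and let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, $0<\eta\le\kappa$. Suppose that $\gamma_t>0$ and $\gamma_t\to\infty$ as $t\to0^+$. Then, for each $t\in(0,\eta/\kappa^2)$, the equation*
$$x_t=A_{\gamma_t}(x_t-tFx_t)\tag{3.1}$$
*has a unique solution. As $t\to0^+$, $x_t$ converges strongly to the unique solution $x^*$ of (1.1).*

*Proof.* By (2.1), $A_{\gamma_t}(I-tF)$ is a contraction, so $x_t$ exists and is unique. Put $y_t=x_t-tFx_t$. Then $x_t=A_{\gamma_t}y_t$, so $\|x_t-x^*\|\le\|y_t-x^*\|$, and (2.2) gives
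$$\eta\|y_t-x^*\|^2\le2\ell(y_t)\le2\|Fx^*\|\,\|y_t-x^*\|.\tag{3.2}$$
Thus $\{y_t\}$, $\{x_t\}$ and $\{Fx_t\}$ are bounded, and $y_t-A_{\gamma_t}y_t=-tFx_t\to0$. Lemma 2.1, applied along any sequence $t\to0^+$, gives $\limsup\ell(y_t)\le0$. By (3.2), $y_t\to x^*$, and hence $x_t\to x^*$. ∎

We now turn to the explicit scheme, whose analysis does not use Theorem 3.1.

**Algorithm 3.2** ([4]). Choose $x_0\in H$, sequences $\{\lambda_n\},\{t_n\}\subset(0,\infty)$ and $\{\alpha_n\}\subset[0,1]$. For $n\ge0$, set
$$y_n=x_n-\lambda_nFx_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nA_{t_n}y_n.\tag{3.3}$$

**Theorem 3.3.** *Let $H$, $S$ and $F$ be as in Theorem 3.1, and suppose that*

(i) *$\limsup\lambda_n<\eta/\kappa^2$ and $\sum\lambda_n=\infty$;*

(ii) *$t_n\to\infty$;*

(iii) *$\liminf\alpha_n>0$.*

*Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.2 both converge strongly to the unique solution $x^*$ of (1.1) if and only if $\lambda_nFx_n\to0$.*

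*Proof.* If both sequences converge to $x^*$, then $\lambda_nFx_n=x_n-y_n\to0$.

Conversely, let $\lambda_nFx_n\to0$. After discarding finitely many terms, we may assume that $\lambda_n\le\eta/\kappa^2$ for all $n$ and that $\inf\alpha_n>0$. Put $r_n=\|y_n-x^*\|$. Since $A_{t_n}$ is nonexpansive and fixes $x^*$, we have $\|x_{n+1}-x^*\|\le r_n$. So (2.2) gives
$$r_n^2\le(1-\eta\lambda_n)r_{n-1}^2+2\lambda_n\ell(y_n),\qquad n\ge1.\tag{3.4}$$
Whenever $r_n>r_{n-1}$, this implies $\eta r_n^2\le2\ell(y_n)\le2\|Fx^*\|r_n$. Hence $r_n\le\max\{r_0,2\|Fx^*\|/\eta\}$ for all $n$, and $\{y_n\}$ is bounded.

Applying the affine functional $\ell$ to (3.3), we obtain
$$\ell(y_{n+1})=(1-\alpha_n)\ell(y_n)+\alpha_n\left[\ell(A_{t_n}y_n)+\frac{\langle Fx^*,\lambda_{n+1}Fx_{n+1}\rangle}{\alpha_n}\right].\tag{3.5}$$
In the bracket, the first term has nonpositive upper limit by Lemma 2.1, and the second tends to $0$. Lemma 2.2 with $\delta_n=\alpha_n$ therefore gives $\limsup\ell(y_n)\le0$.

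Now apply Lemma 2.2 to (3.4), with $a_n=r_{n-1}^2$, $\delta_n=\eta\lambda_n$ and $b_n=2\ell(y_n)/\eta$. It gives $r_n\to0$. Since $\|x_{n+1}-x^*\|\le r_n$, both sequences converge strongly to $x^*$. ∎

**Remark 3.4.** Conditions (C1)–(C3) imply (i)–(iii), so Theorem 3.3 contains [4, Theorem 3.3] in full, including the case where $\lambda_n$ does not tend to $0$. It also covers choices such as $t_n=2^n$ and $\alpha_n\equiv1$.

**Remark 3.5.** The boundedness argument did not use $\lambda_nFx_n\to0$. Hence $\{Fx_n\}$ is always bounded under (i)–(iii), and the criterion in Theorem 3.3 holds automatically when $\lambda_n\to0$.
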